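# Beyond the 1/L rule: the largest weight variance for spectrum concentration in deep residual networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—For Gaussian and Haar orthogonal weights, a residual network (ResNet) of depth $L$ needs weight variance $O(1/L)$ to keep its Jacobian spectrum of order one. We determine how far this rule can be relaxed when the layers are drawn independently from an arbitrary rotation-invariant law. For tanh the largest admissible variance is of order $L^{-1/3}$. For an odd activation with $1-\phi'(t)\sim\beta|t|^\kappa$ it is $L^{-1/(1+\kappa)}$, so every exponent in $(0,1)$ occurs. We construct scaled orthogonal weights that reach this variance with the same limiting spectrum as the classical scheme, up to a dilation. We then prove that no law in the class achieves a better exponent and that, for small weights preserving the signal variance, none achieves a better constant. The resulting infinitely deep tanh network has an explicit nonlinear kernel, whereas the classical one is linear. We do not assume that the forward and backward weights are independent.

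**Index Terms**—Residual network, weight initialization, depth scaling, free probability, Jacobian spectrum, lower bound.

## I. Introduction

A deep network transmits gradients well when the squared singular values of its input-output Jacobian $\mathbf J$ stay of order one. Ling, He and Qiu [1] call this property *spectrum concentration*. They study ResNets with Gaussian or Haar orthogonal weights of variance $\sigma^2/N$, where $N$ is the width, and conclude that $\sigma^2=O(1/L)$ is necessary and sufficient. At that scale the spectrum of $\mathbf J\mathbf J^T$ has the S-transform

$$S(z)=e^{-\theta(2z+1)},\tag{1}$$

where $\theta$ is $L\sigma^2$ times the mean squared slope of the activation.

This scaling makes each residual branch very weak: its own Jacobian has squared singular values of order $1/L$. The discussion in [1] describes a trade-off between the local and the entire Jacobian, and asks for initializations that handle it. For the single-layer units analyzed there, the question is:

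*How large can the weights of a deep ResNet be, if we are free to choose their distribution?*

### A. Related work

The law (1) was also obtained by Tarnowski et al. [2]. Marion et al. [3] prove that the branch amplitude $L^{-1/2}$, which is variance $1/L$, is critical for independent centered weights. Benning, Nourdin and Peccati [4] treat long-range correlations between layers and obtain the smaller amplitudes $L^{-H}$ with $H>1/2$. Peluchetti and Favaro [5] show that, under the $1/L$ rule, infinitely wide and deep ResNets with activations such as tanh have an affine kernel.

Our construction combines two known ideas. Antisymmetric weights with a small negative diagonal were proposed by Haber and Ruthotto [6] and Chang et al. [7], on the basis of the eigenvalues of one layer. Pennington, Schoenholz and Ganguli [8] obtain well-conditioned feedforward networks by using orthogonal weights where the activation is nearly linear. Exact isometry is also possible with tied weights and piecewise linear activations [9], [10]. To our knowledge, the optimal depth scaling over all rotation-invariant laws has not been determined before.

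The independence of forward and backward weights assumed in [1] has been justified for Gaussian and Haar weights in feedforward networks [11], [12]. Our Lemma 1 adapts the invariance idea of [12].

### B. Our contributions

We consider all initializations with independent, identically distributed layers whose law does not depend on the choice of orthonormal basis. For tanh, the results are as follows.

1. **Necessity.** If the forward signal does not vanish and the mean squared singular value does not explode, then $\sigma^2=O(L^{-1/3})$ (Theorem 1).
2. **The constant.** For small weights that preserve the signal variance, the logarithmic spread of the spectrum is at least $(2-o(1))L\sigma^6$ (Theorem 2). Gaussian antisymmetric weights cannot go beyond $\sigma^2\asymp L^{-1/2}$ with bounded spread.
3. **Sufficiency.** Explicit weights with $\mathbf W\mathbf W^T=\sigma^2\mathbf I$ attain this bound. Their spectrum is (1) with $\theta=2L\sigma^6$, up to a dilation (Theorem 3), and their limiting kernel is nonlinear (Corollary 1).

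For ReLU the corresponding gain is exactly a factor of two (Proposition 1). The longer proofs are in the Appendix.

## II. Problem Statement and Preliminaries

### A. Problem set up

We use the network of [1] with zero initial biases and a standard Gaussian input $\mathbf x^0\in\mathbb R^N$:

$$\mathbf x^l=\mathbf x^{l-1}+\phi(\mathbf W^l\mathbf x^{l-1}),\qquad \mathbf J_l=\frac{\partial\mathbf x^l}{\partial\mathbf x^0},\qquad l=1,\dots,L.$$

Biases are treated in Section IV-C. Except where ReLU is named, $\phi$ is odd and continuously differentiable, and

$$0<\phi'\le1,\qquad 1-\phi'(t)\sim\beta|t|^\kappa\quad(t\to0)\tag{2}$$

for some $\beta,\kappa>0$. For a standard Gaussian $\xi$, put

$$M_p=\mathbb E|\xi|^p,\qquad V=M_{2\kappa}-M_\kappa^2,\qquad \gamma=\frac{\kappa^2M_{2\kappa}}{(1+\kappa)^2V}.$$

For tanh, $\beta=1$, $\kappa=2$, $V=2$ and $\gamma=2/3$.

We call an initialization *isotropic* if:

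- the matrices $\mathbf W^l$ are i.i.d. and independent of the input;
- $\mathbf O\mathbf W^l\mathbf O^T$ has the law of $\mathbf W^l$ for every orthogonal $\mathbf O$;
- as $N\to\infty$, $\|\mathbf W^l\|$ is bounded by a constant with probability tending to one, and $\mathbf W^l$ converges in $*$-moments, in probability, to an operator $w$ with $\tau(w)\ge-1$.

Here $\tau$ is the limiting normalized trace. We write

$$a=\tau(w),\qquad y=w-a,\qquad s^2=\tau(y^*y),\qquad \sigma^2=\tau(w^*w)=a^2+s^2.$$

Both ensembles of [1] are isotropic, with $a=0$. So are the symmetric, antisymmetric and elliptic Gaussian ensembles.

The law of the weights may depend on $L$. We always let $N\to\infty$ first and $L\to\infty$ afterwards.

### B. Signal propagation

Let $\xi_0,\xi_1,\dots$ be independent standard Gaussians. A single neuron is described by $X_0=\xi_0$ and

$$h_l=aX_{l-1}+s\sqrt{q_{l-1}}\,\xi_l,\quad X_l=X_{l-1}+\phi(h_l),\quad q_l=\mathbb EX_l^2,\quad D_l=\phi'(h_l).\tag{3}$$

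Since $\phi$ is odd, $\mathbb EX_l=0$. As a function of $(\xi_0,\dots,\xi_l)$, the variable $X_l$ has gradient

$$\nabla X_l=\big((1+aD_l)\nabla X_{l-1},\ s\sqrt{q_{l-1}}\,D_l\big).\tag{4}$$

Hence $G_l=|\nabla X_l|^2$ satisfies

$$G_l=(1+aD_l)^2G_{l-1}+s^2D_l^2q_{l-1},\qquad G_0=1.\tag{5}$$

### C. Free probability

Let $\mathcal D$ be the algebra of bounded functions of the $\xi_i$, with trace $\mathbb E$. Let $w_1,\dots,w_L$ be copies of $w$ that are free from each other and from $\mathcal D$. Define

$$j_l=(1+D_lw_l)\cdots(1+D_1w_1),\qquad A_l=j_lj_l^*,\qquad \mu_l=\tau(A_l).$$

**Lemma 1 (Wide limit).** For an isotropic initialization, $|\mathbf x^l|^2/N\to q_l$, and the spectral moments of $\mathbf J_l\mathbf J_l^T$ converge to those of $A_l$, in probability. This also holds for ReLU when $s>0$.

The proof is in Appendix A. The $D_l$ commute, so we cannot treat the layers as free and multiply their S-transforms. We use two basic properties of freeness instead [14].

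First, let $\mathcal B_l$ be the algebra generated by $\mathcal D$ and $w_1,\dots,w_{l-1}$. If $v,v'\in\mathcal B_l$ and $z,z'$ are centered polynomials in $w_l,w_l^*$, then

$$\tau(vz)=0,\qquad \tau(vzv'z')=\tau(v)\tau(v')\tau(zz').\tag{6}$$

Second, alternating products of centered elements from free algebras are centered, and two such products are orthogonal if their sequences of algebras differ. Let $\Delta$ be the conditional expectation onto $\mathcal D$, which plays the role of taking the diagonal of a matrix. The second property shows that $\Delta(A_l^p)$ is a polynomial in $D_1,\dots,D_l$. In particular, it is independent of $\xi_{l+1}$.

The criterion $\mu_L=O(1)$ of [1] needs a companion here, because $a<0$ can make the whole network contract to zero. We call a family of initializations *stable* if, for some constant $C$,

$$\mu_l\le C\quad\text{and}\quad q_l\ge1/C\qquad\text{for all }L\text{ and all }l\le L.\tag{7}$$

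When $\|\mathbf W^l\|\le r<1$, the second condition holds whenever the singular values do not vanish in geometric mean. Indeed, the network is then a diffeomorphism, and the change-of-variables formula for entropy together with the maximum-entropy property of the Gaussian gives $\tau(\log A_l)\le\log q_l$.

We measure the *spread* of the spectrum by

$$\Gamma_L=\log\tau(A_L)-\tau(\log A_L).$$

It is invariant under dilation, and the limiting condition number is at least $e^{\Gamma_L/2}$. The law (1) has spread $\theta$.

## III. Theoretical Results

We first separate the part of the single-layer variance that a choice of weights can remove from the part that it cannot. We then show that the second part accumulates with depth. Finally, we construct weights for which nothing else accumulates.

### A. Single layer case

Let $B_l=(1+D_lw_l)^*(1+D_lw_l)$. Dropping the index and setting $f=D+aD^2$, we have

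$$B=(1+aD)^2+fy+y^*f+y^*D^2y.$$

Write $f$ and $D^2$ as their means plus centered terms. Then $B-\tau(B)$ splits into five orthogonal parts:

- an element of $\mathcal D$;
- the three products $(f-\mathbb Ef)y$, $\;y^*(f-\mathbb Ef)$ and $y^*(D^2-\mathbb ED^2)y$;
- a polynomial in $y,y^*$.

Adding their squared norms gives the following identity.

**Lemma 2 (Single layer).** The mean of $B_l$ is $b_l=1+2a\,\mathbb ED_l+\sigma^2\,\mathbb ED_l^2$, and

$$\operatorname{Var}B_l=2s^2\operatorname{Var}f_l+\operatorname{Var}\big((1+aD_l)^2\big)+s^4\operatorname{Var}(D_l^2)+\Lambda_l,\tag{8}$$

where $\Lambda_l=\operatorname{Var}\big(\mathbb E[f_l]\,(y+y^*)+\mathbb E[D_l^2]\,y^*y\big)$.

Only $\Lambda_l$ depends on the weights beyond $a$ and $s$. For the small Gaussian or Haar weights of [1] it is about $2\sigma^2$ and dominates (8). It vanishes when $y$ is both antisymmetric and a multiple of an orthogonal matrix. What remains involves the *variance* of the slope $\phi'$, rather than its second moment.

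### B. Extension to the multi-layer case

By (6), the diagonal $Z_l=\Delta(A_l)$ obeys the exact recursion

$$Z_l=(1+aD_l)^2Z_{l-1}+s^2D_l^2\mu_{l-1},\qquad Z_0=1,\qquad\mu_l=\mathbb EZ_l.\tag{9}$$

In particular,

$$\mu_l=b_l\,\mu_{l-1}+\operatorname{Cov}\big((1+aD_l)^2,Z_{l-1}\big).\tag{10}$$

**Lemma 3.** We have $q_l\le\mathbb EG_l\le\mu_l$. If $a<0$, then pointwise

$$G_l\le\max\Big(1,\frac{s^2}{|a|}\max_{i<l}q_i\Big),\qquad Z_l\le\max\Big(1,\frac{s^2}{|a|}\max_{i<l}\mu_i\Big).$$

*Proof.* The Gaussian Poincaré inequality gives $q_l\le\mathbb EG_l$. Comparing (5) with (9) then gives $G_l\le Z_l$ by induction. If $-1\le a<0$, then

$$Z_l\le(1-|a|D_l)Z_{l-1}+|a|D_l\cdot\frac{s^2\mu_{l-1}}{|a|},$$

which is a convex combination. The same argument applies to $G_l$. ∎

Call layer $l$ *balanced*, with constant $C_0$, if

$$s^2/C_0\le-a\le C_0s^2\qquad\text{and}\qquad1/C_0\le q_i\le C_0\ \text{ for all }i<l.$$

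The next two lemmas are proved in Appendices B and C. The first says that beating the $1/L$ rule requires balance. The second describes a balanced layer.

**Lemma 4.** Suppose that an isotropic family is stable and $L\sigma^2\to\infty$. Then $s\to0$, and for large $L$ all layers are balanced with a common constant.

**Lemma 5.** Put $\theta_l=\beta^2Vq_{l-1}^\kappa\sigma^{2+2\kappa}$. As $s\to0$, the following hold uniformly over layers that are balanced with constant $C_0$.

(i) $s^{-\kappa}(1-D_l)=\beta q_{l-1}^{\kappa/2}|\xi_l|^\kappa+o(1)$ in $L^2$. Hence $s^2\operatorname{Var}D_l=(1+o(1))\theta_l$.

(ii) $q_l/q_{l-1}=b_l-(\gamma+o(1))\theta_l$.

(iii) If also $\mu_i\le C_0$ for $i<l$, then $\mu_l/\mu_{l-1}=b_l+o(\theta_l)$.

Since $b_l\to1$, parts (ii) and (iii) give

$$\log\frac{\mu_l}{q_l}=(\gamma+o(1))\sum_{i\le l}\theta_i.\tag{11}$$

Thus the damping $a$ can hold the forward signal or the Jacobian in place, but their ratio still grows.

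**Theorem 1 (Necessity).** Under (2), every stable isotropic family satisfies

$$\sigma^2=O\big(L^{-1/(1+\kappa)}\big).$$

*Proof.* Otherwise $L\sigma^{2+2\kappa}\to\infty$ along a subsequence, and hence $L\sigma^2\to\infty$. Lemmas 4 and 5 apply, so (11) holds with $l=L$. Its left side is at most $2\log C$. Its right side is at least a positive constant times $L\sigma^{2+2\kappa}$, a contradiction. ∎

The same estimates determine the spread, including its constant.

**Theorem 2 (Spread).** Suppose that an isotropic family is stable, $\|w\|\to0$ and $L\sigma^2\to\infty$. Then

$$\Gamma_L=(1+o(1))\sum_{l=1}^L\Big(\theta_l+\frac{\Lambda_l}{2}\Big).\tag{12}$$

In particular, if $\min_lq_l\ge1-o(1)$, then

$$\Gamma_L\ge(1-o(1))\,\beta^2VL\sigma^{2+2\kappa}.\tag{13}$$

*Proof.* Multiplicativity of the Fuglede–Kadison determinant [14] gives $\tau(\log A_L)=\sum_l\tau(\log B_l)$. Lemmas 4 and 5 give $\log\mu_L=\sum_l(\log b_l+o(\theta_l))$. Since $\|B_l-1\|\to0$,

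$$\log b_l-\tau(\log B_l)=(\tfrac12+o(1))\operatorname{Var}B_l.$$

In (8), the first term is $(2+o(1))\theta_l$. The next two are $O(s^4\operatorname{Var}D_l)=o(\theta_l)$. Summing proves (12), and (13) follows from $\Lambda_l\ge0$. ∎

### C. Full spectrum characterization

We now attain both bounds. Let $N$ be even, fix $\theta>0$, and set

$$\sigma^2=\Big(\frac{\theta}{\beta^2VL}\Big)^{1/(1+\kappa)},\qquad a=-\frac{\mathbb E\phi(\sigma\xi)^2}{2\,\mathbb E\phi'(\sigma\xi)},\qquad s=\sqrt{\sigma^2-a^2}.$$

With independent Haar orthogonal matrices $\mathbf U^l$, define

$$\mathbf W^l=a\mathbf I+s\mathbf K^l,\qquad \mathbf K^l=\mathbf U^l\begin{pmatrix}0&\mathbf I_{N/2}\\-\mathbf I_{N/2}&0\end{pmatrix}(\mathbf U^l)^T.\tag{14}$$

For large $L$ these weights are well defined and isotropic, and $\mathbf W^l(\mathbf W^l)^T=\sigma^2\mathbf I$. Their limit is $w=a+sk$, where $k^*=-k$, $k^2=-1$ and $\tau(k)=0$. Hence $\Lambda_l=0$.

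*The forward signal.* Put $\varepsilon=\beta M_\kappa\sigma^\kappa$. By (2) and the identity $M_{\kappa+2}=(1+\kappa)M_\kappa$,

$$\mathbb E\phi'(\sigma\xi)=1-\varepsilon+o(\varepsilon),\qquad \mathbb E\phi(\sigma\xi)^2=\sigma^2(1-2\varepsilon+o(\varepsilon)).$$

Thus $2a=-\sigma^2(1-\varepsilon+o(\varepsilon))$. As long as the earlier $q_i$ lie in $[1/2,2]$, layer $l$ is balanced. Lemma 5(i) then gives $\mathbb ED_l^n=1-n\varepsilon q_{l-1}^{\kappa/2}+o(\varepsilon)$ for $n=1,2$. Since $\theta_l=o(\sigma^2\varepsilon)$, Lemma 5(ii) becomes

$$\frac{q_l}{q_{l-1}}=1+\sigma^2\varepsilon\big(1-q_{l-1}^{\kappa/2}+o(1)\big).$$

Fix $0<\delta<1/2$. For large $L$, each step of $q_l$ is smaller than $\delta/2$, and it points toward $1$ whenever $\delta/2\le|q_{l-1}-1|\le\delta$. By induction, $q_l$ never leaves $[1-\delta,1+\delta]$. So $q_l\to1$ and $\theta_l=(1+o(1))\theta/L$, uniformly in $l$.

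*The mean.* Take $C_0=3e^{\gamma\theta}$. While the earlier $\mu_i$ are at most $C_0$, equation (11) gives $\mu_l=e^{\gamma\theta l/L}+o(1)<C_0$. This therefore holds for all $l\le L$, and the family is stable. Lemma 5(iii) also gives $b_1\cdots b_l=\mu_l+o(1)$, and Theorem 2 gives $\Gamma_L\to\theta$.

*Higher moments.* Put $\hat A_l=A_l/(b_1\cdots b_l)$ and $m_p(l)=\tau(\hat A_l^p)$. Appendix D proves that, for each $p$ and uniformly in $l$,

$$m_p(l)=m_p(l-1)+\frac{p\theta}{L}\sum_{i=1}^{p-1}m_i(l-1)\,m_{p-i}(l-1)+o(1/L).\tag{15}$$

In the time $t=\theta l/L$, the moments thus converge to the solution of $\dot m_p=p\sum_im_im_{p-i}$ with $m_p(0)=1$.

The formal series $\Psi=\sum_{p\ge1}m_pz^p$ satisfies $\partial_t\Psi=2z\Psi\,\partial_z\Psi$. Its compositional inverse $\chi$ satisfies $\partial_t\chi=-2z\chi$, so $\chi=\frac{z}{1+z}e^{-2tz}$. The S-transform $\frac{1+z}{z}\chi$ at time $\theta$ is therefore $e^{-2\theta z}$. This is a dilation of (1), whose compact support is known [1], [15], so convergence of moments implies weak convergence. Restoring the factor $b_1\cdots b_L\to e^{\gamma\theta}$ proves the following theorem.

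**Theorem 3 (Sufficiency).** Under (2), the family (14) has $\sigma^2\asymp L^{-1/(1+\kappa)}$ and is stable. Moreover $\max_l|q_l-1|\to0$ and $\Gamma_L\to\theta$, so it attains (13). The spectral distribution of $\mathbf J_L\mathbf J_L^T$ converges, weakly and in all moments, to the law with

$$S(z)=e^{-\theta(2z+\gamma)}.$$

This law has mean $e^{\gamma\theta}$, variance $2\theta e^{2\gamma\theta}$, and support endpoints

$$e^{(\gamma-1)\theta}\Big(1+\theta\pm\sqrt{\theta^2+2\theta}\Big)e^{\pm\sqrt{\theta^2+2\theta}}.$$

Under the $1/L$ rule, an infinitely deep tanh network without biases leaves the correlation of two inputs unchanged [5]. The network (14) has a spectrum of the same shape but acts nonlinearly, as shown in Appendix E.

**Corollary 1 (Kernel).** Let $\phi=\tanh$ and use (14). Suppose that two standard Gaussian inputs have i.i.d. jointly Gaussian coordinate pairs with correlation $c$. Then the normalized inner product of their outputs converges to

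$$\frac{c}{\sqrt{c^2+(1-c^2)e^{2\theta/3}}}.$$

## IV. Examples

### A. Sigmoidal activations

The table gives the variance that produces spread $\theta$. Gaussian and Haar weights require $\sigma^2=\theta/L$ in every row.

| $\phi(t)$ | $\kappa$ | $\beta$ | $\sigma^2$ for the weights (14) |
|---|---|---|---|
| softsign | 1 | 2 | $\big(\theta/(4(1-2/\pi)L)\big)^{1/2}$ |
| $\tanh t$, $\arctan t$ | 2 | 1 | $(\theta/(2L))^{1/3}$ |
| $t(1+t^4)^{-1/4}$ | 4 | 5/4 | $(\theta/(150L))^{1/5}$ |

The functions $t(1+|t|^\kappa)^{-1/\kappa}$ realize every $\kappa>0$. For tanh with $L=10^4$ and $\theta=1$, the two prescriptions are $\sigma^2\approx0.037$ and $\sigma^2=0.0001$.

Antisymmetry alone does not reach the optimum for tanh. If $y$ is Gaussian antisymmetric, then $y+y^*=0$ but $\operatorname{Var}(y^*y)=s^4$. Theorem 2 gives $\Gamma_L\ge(\frac12-o(1))L\sigma^4$, so bounded spread forces $\sigma^2=O(L^{-1/2})$.

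### B. ReLU

The slope of ReLU fluctuates at every scale, and the order $1/L$ survives.

**Proposition 1.** For ReLU, consider an isotropic family with $s>0$, $\|w\|\to0$, $a=O(s^2)$ and $1/C\le\mu_l\le C$. Then $\Gamma_L\ge(\frac14-o(1))L\sigma^2$. Equality holds for $\mathbf W^l=-\frac{\sigma^2}{2}\mathbf I+s\mathbf K^l$.

*Proof.* The variable $aX_{l-1}/(s\sqrt{q_{l-1}})$ has $L^2$ norm $|a|/s\to0$. Hence $D_l=\mathbf 1_{\{\xi_l>0\}}+o(1)$ in $L^2$, uniformly in $l$.

Next, $Z_l$ is uniformly bounded. If $a\le-s^2/8$, this follows from the pointwise bound of Lemma 3, which uses only $0\le D_l\le1$. Otherwise (9) gives $\mu_l\ge(1+s^2/8)\mu_{l-1}$. Then $Ls^2=O(1)$, and iterating (9) bounds $Z_l$.

The covariance in (10) is therefore $o(s^2)$. Since $\operatorname{Var}f_l\to1/4$, the proof of Theorem 2 gives

$$\Gamma_L=\tfrac14L\sigma^2+\tfrac12\sum_l\Lambda_l+o(L\sigma^2).$$

For the stated weights, $\Lambda_l=0$ and $(1+a)^2+s^2=1$, so (9) gives $Z_l=\mu_l=1$. ∎

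The ensembles of [1] have $\Lambda_l\sim\sigma^2/2$, which gives the constant $1/2$.

### C. Biases

Gaussian biases do not lower the spread. Assume (2) and add i.i.d. $\mathcal N(0,\sigma_b^2)$ biases with $\sigma_b=O(1)$. This replaces $s^2q_{l-1}$ by $s^2q_{l-1}+\sigma_b^2$ in (3)–(5) and leaves (9) unchanged. Suppose that $q_l,\mu_l\in[1/C,C]$, $\|w\|\to0$ and $L\sigma^2\to\infty$.

Steps 1 and 2 of Appendix B still give $-a\asymp s^2$. Since $\phi$ is odd and 1-Lipschitz, $|\mathbb E[X_{l-1}\phi(h_l)]|\le|a|q_{l-1}$. Also $\mathbb E\phi(h_l)^2\ge\mathbb E\phi(\sigma_b\xi)^2\ge c\sigma_b^2$. Hence

$$q_l-q_{l-1}\ge c\sigma_b^2-2C|a|,$$

and summing over $l$ gives $\sigma_b=O(s)$.

The proofs of Lemma 5(i), Lemma 5(iii) and Theorem 2 now apply, with $q_{l-1}+\sigma_b^2/s^2$ in place of $q_{l-1}$ in $\theta_l$. So (13) persists, and bounded spread still forces $\sigma^2=O(L^{-1/(1+\kappa)})$.

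## V. Discussion and Conclusion

For Gaussian and Haar weights, the $1/L$ rule comes from the linear part of each unit, which is not a multiple of a rotation. Once that defect is removed, the quantity that must stay bounded is $L\sigma^2\operatorname{Var}\phi'(\sigma\xi)$. The shape (1) of the spectrum survives, but the depth exponent now depends on the activation. For tanh, the mean squared singular value of each branch can be larger by a factor of order $L^{2/3}$, and no isotropic law allows more.

These results concern limiting spectral distributions at initialization, with the width sent to infinity first. They do not control individual extreme singular values, and we have run no training experiments. Units with several layers, and smooth activations that are not odd, remain open.

## Appendix

### A. Proof of Lemma 1

We use asymptotic freeness in the following form [13]. Take independent families of real matrices of bounded norm, each converging in $*$-moments in probability. If all but one are invariant under orthogonal conjugation, then they converge jointly, in probability, to free families.

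Let $\widetilde{\mathbf W}^l$ be independent copies of the weights. Let $\mathbf g^0=\mathbf x^0,\mathbf g^1,\dots,\mathbf g^L$ be standard Gaussian vectors, independent of each other and of these copies. We build the network layer by layer.

Put $\mathbf x=\mathbf x^{l-1}$, and let $\mathbf P$ project onto $\mathbf x^\perp$. Let $\mathbf R$ be the reflection that exchanges the directions of $\mathbf P\widetilde{\mathbf W}^l\mathbf x$ and $\mathbf P\mathbf g^l$, or the identity if these are degenerate. Then $\mathbf R\mathbf x=\mathbf x$. Set $\mathbf W^l=\mathbf R\widetilde{\mathbf W}^l\mathbf R$.

This construction is equivariant under the group of orthogonal matrices fixing $\mathbf x$. Given the past, the laws of $\mathbf W^l$ and $\widetilde{\mathbf W}^l$ are thus both invariant under that group. The two matrices also lie in the same orbit. Averaging a test function over orbits shows that their conditional laws agree. So the constructed network has the correct distribution.

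By construction,

$$\mathbf W^l\mathbf x=\frac{\mathbf x^T\widetilde{\mathbf W}^l\mathbf x}{|\mathbf x|^2}\,\mathbf x+\frac{|\mathbf P\widetilde{\mathbf W}^l\mathbf x|}{|\mathbf P\mathbf g^l|}\,\mathbf P\mathbf g^l.$$

By isotropy and concentration on the sphere, the first coefficient tends to $a$, and $|\mathbf P\widetilde{\mathbf W}^l\mathbf x|/|\mathbf x|\to s$. By induction and the law of large numbers, the activations and pre-activations are within $o(\sqrt N)$ of those obtained by running (3) coordinatewise on the vectors $\mathbf g^i$.

Let $\widehat{\mathbf D}^l$ be the diagonal matrix of slopes from that coordinatewise recursion. The function $\phi'$ is bounded and almost surely continuous at $h_l$, and $\mathbf W^l-\widetilde{\mathbf W}^l$ has rank at most two. Hence $\mathbf J_l$ is within $o(\sqrt N)$, in Frobenius norm, of

$$(\mathbf I+\widehat{\mathbf D}^l\widetilde{\mathbf W}^l)\cdots(\mathbf I+\widehat{\mathbf D}^1\widetilde{\mathbf W}^1).$$

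Both matrices have bounded operator norm, so they have the same limiting moments. The family $(\widehat{\mathbf D}^i)$ is independent of the $\widetilde{\mathbf W}^i$ and converges to $(D_i)$. Asymptotic freeness completes the proof. ∎

### B. Proof of Lemma 4

By stability and Lemma 3, $1/C\le q_l\le\mu_l\le C$. Constants $c,c'>0$ below do not depend on $l$ or $L$.

*Step 1: the neurons are not saturated.* We have $\mu_1\ge\sigma^2\mathbb E\phi'(\sigma\xi)^2-1$, and $\mathbb E\phi'(\sigma\xi)^2\ge c/\sigma$ for $\sigma\ge1$. So $\sigma$ is bounded, and hence so is $\mathbb Eh_l^2$. Since $\phi'$ is positive and continuous,

$$\sup_{L,\;l\le L}\mathbb P(D_l<\delta)\to0\quad\text{as }\delta\to0.\tag{16}$$

In particular, $\mathbb ED_l^2\ge c$.

*Step 2: $-a\asymp s^2$.* We exclude three cases, each of which would give $L\sigma^2=O(1)$.

If $a\ge0$, then (9) gives $\mu_L\ge(1+cs^2)^L$. With Jensen's inequality it also gives $\mu_L\ge\mathbb E\prod_l(1+aD_l)^2\ge e^{c'aL}$. So $L(a+s^2)=O(1)$.

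If $0<-a\le cs^2/4$, then $\mu_l\ge(1+2a+cs^2)\mu_{l-1}\ge(1+cs^2/2)\mu_{l-1}$. So $Ls^2=O(1)$.

We may now assume that $a<0$ and that $s^2/|a|$ is bounded. Then $Z_{l-1}$ is bounded by Lemma 3, and its mean is at least $1/C$. By (16), $\mathbb E[D_lZ_{l-1}]\ge c'$. Thus

$$\mu_l\le\mu_{l-1}-c'|a|+Cs^2.$$

If $|a|\ge2Cs^2/c'$, this forces $L|a|=O(1)$, which is the third excluded case.

*Step 3: $s\to0$.* Otherwise $(a,s)$ has a limit point with $a<0<s$. For each fixed $l$, the numbers $q_l$ and $\mu_l$ are continuous functions of $(a,s)$. At the limit point we therefore have $1/C\le q_l\le\mu_l\le C$ for every $l\ge0$. We show that this is impossible.

The Poincaré deficit

$$t^2\,\mathbb E\phi'(u+t\xi)^2-\operatorname{Var}\phi(u+t\xi)$$

is continuous in $(u,t)$. It is positive for $t>0$, because $\phi$ is not affine. The pair $(aX_{l-1},s\sqrt{q_{l-1}})$ lies in a fixed compact subset of $\mathbb R\times(0,\infty)$ with probability at least $1/2$.

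Split $\operatorname{Var}X_l$ by conditioning on $\xi_0,\dots,\xi_{l-1}$. Use the deficit for the conditional variance and the Poincaré inequality for the conditional mean. This gives a constant $\delta>0$ with

$$\mathbb EG_l\ge q_l+\delta\qquad(l\ge1).$$

Let $n=\liminf_l\mu_l/q_l\in[1,C^2]$ and $0<n'<n$. For large $l$, equations (5) and (9) imply

$$Z_l-n'G_l\ge(1+aD_l)^2(Z_{l-1}-n'G_{l-1}).$$

By Fatou's lemma, $\liminf_l|h_l|<\infty$ almost surely, so $\sum_lD_l=\infty$. Products of the factors $(1+aD_l)^2\le1$ therefore tend to zero. Iterating the last inequality and using dominated convergence gives

$$\mu_l\ge n'\,\mathbb EG_l-o(1)\ge n'(q_l+\delta)-o(1).$$

Hence $n\ge n'(1+\delta/C)$ for every $n'<n$, a contradiction. ∎

### C. Proof of Lemma 5

Write $X=X_{l-1}$ and $q=q_{l-1}$. All earlier layers are balanced too. By Lemma 3, $|\nabla X|\le C_0$, so Gaussian concentration gives

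$$\mathbb P(|X|>t)\le2e^{-t^2/(2C_0^2)}.\tag{17}$$

*Part (i).* By (17), $h_l/s=\sqrt q\,\xi_l+O(s)$ in every $L^p$. The function $s^{-\kappa}(1-\phi'(sz))$ converges to $\beta|z|^\kappa$ uniformly on compact sets, and is bounded by a constant times $|z|^\kappa$. This proves (i).

*Part (ii).* Put $d=\mathbb ED_l$ and $\psi(t)=\phi(t)-dt$. Then

$$X_l=(1+ad)X+ds\sqrt q\,\xi_l+\psi(h_l).\tag{18}$$

The argument for (i) gives, in $L^2$,

$$s^{-1-\kappa}\psi(h_l)=\beta q^{(1+\kappa)/2}\omega(\xi_l)+o(1),\qquad \omega(z)=M_\kappa z-\frac{z|z|^\kappa}{1+\kappa}.\tag{19}$$

Using $M_{p+2}=(p+1)M_p$, we find

$$\mathbb E\omega(\xi)^2=\frac{(1+2\kappa)M_{2\kappa}}{(1+\kappa)^2}-M_\kappa^2=(1-\gamma)V.$$

Gaussian integration by parts gives $\mathbb E[\xi_l\psi(h_l)]=s\sqrt q\,\mathbb E\psi'(h_l)=0$. Squaring (18), we obtain

$$q_l=(b_l-\sigma^2\operatorname{Var}D_l)\,q+(1-\gamma+o(1))\theta_l\,q+2(1+ad)\,\mathbb E[X\psi(h_l)].$$

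It remains to show that the last expectation is $o(s^{2+2\kappa})$.

For a Lipschitz function $U$ of a standard Gaussian vector, put $\eta(U)=\|\nabla U-\mathbb E\nabla U\|_2$. The part of $U$ of Hermite degree at least two has norm at most $\eta(U)$. Hence

$$|\operatorname{Cov}(U,U')|\le|\mathbb E\nabla U|\,|\mathbb E\nabla U'|+\eta(U)\,\eta(U').\tag{20}$$

By (4), part (i) and convexity of the square, for $i<l$,

$$\eta(X_i)^2\le\big((1+a)\eta(X_{i-1})+O(s^{2+\kappa})\big)^2+O(s^{2+2\kappa})\le(1+a)\eta(X_{i-1})^2+O(s^{2+2\kappa}).$$

Since $\eta(X_0)=0$ and $-a\asymp s^2$, this gives $\eta(X)=O(s^\kappa)$.

Let $\bar\psi(x)=\mathbb E\psi(ax+s\sqrt q\,\xi)$. The variable $\bar\psi'(X)=a(\mathbb E[D_l\mid X]-d)$ is centered, and by (i) its $L^2$ norm is $\zeta=o(s^{2+\kappa})$. For $U'=\bar\psi(X)$ we thus have

$$|\mathbb E\nabla U'|=\big|\mathbb E[\bar\psi'(X)(\nabla X-\mathbb E\nabla X)]\big|\le\zeta\,\eta(X),\qquad \eta(U')\le C_0\zeta.$$

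Applying (20) with $U=X$ gives $|\mathbb E[X\psi(h_l)]|\le2C_0\zeta\,\eta(X)=o(s^{2+2\kappa})$.

*Part (iii).* Lemma 3 bounds the $Z_i$, so (9) reads

$$Z_i=(1+a)^2Z_{i-1}+s^2\mu_{i-1}+O\big(s^2(1-D_i)\big).$$

Therefore

$$\|Z_i-\mu_i\|_2\le(1+a)^2\|Z_{i-1}-\mu_{i-1}\|_2+O(s^{2+\kappa}),$$

and so $\|Z_{l-1}-\mu_{l-1}\|_2=O(s^\kappa)$. By (i), $(1+aD_l)^2$ is within $o(s^{2+\kappa})$ in $L^2$ of a function of $\xi_l$, which is independent of $Z_{l-1}$. The covariance in (10) is thus $o(s^{2+2\kappa})$. Dividing by $\mu_{l-1}\ge q\ge1/C_0$ proves (iii). ∎

### D. Proof of the moment recursion (15)

Fix $p$ and $C_1$, and assume that $m_p(i)\le C_1$ for all $i<l$. We prove (15) at layer $l$, with an error uniform in $l$. This suffices. By induction on $p$, the sum in (15) is bounded independently of $C_1$, so for large $C_1$ and $L$ the assumption propagates to all layers.

Put $\lambda=\log(1/s)$. We write $\tilde O(s^\alpha)$ for a quantity bounded by $s^\alpha$ times a constant and a fixed power of $\lambda$. Recall that $1/L\asymp s^{2+2\kappa}$ and that $b_1\cdots b_i\asymp1$. Norms without a subscript are operator norms, and $\|\cdot\|_r$ is the $L^r$ norm for $\tau$.

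*Step 1: truncation of the last layer.* Let $\tilde X$ be $X_{l-1}$ clipped to $[-\lambda,\lambda]$, and put $\tilde h=a\tilde X+s\sqrt{q_{l-1}}\,\xi_l$. Define $\tilde D=\phi'(\tilde h)$ if $|\tilde h|\le s\lambda$, and $\tilde D=1$ otherwise. Then $\|1-\tilde D\|=\tilde O(s^\kappa)$.

By (17), the projection $P=\mathbf 1_{\{\tilde D\ne D_l\}}$ has trace $O(e^{-c\lambda^2})$, which is smaller than every power of $s$. The trace form of Jensen's inequality, unitarity of $k_i$ and (6) give, for $i\le l$,

$$\|Pk_ij_{i-1}\|_{2p}^{2p}\le\tau(Pk_iA_{i-1}^pk_i^*)=\tau(P)\,\tau(A_{i-1}^p).$$

Also $j_i=(1+aD_i)j_{i-1}+sD_ik_ij_{i-1}$, and $P$ commutes with $D_i$. Hence

$$\|Pj_i\|_{2p}\le\|Pj_{i-1}\|_{2p}+s\|Pk_ij_{i-1}\|_{2p}.$$

Together these bounds give

$$\|(D_l-\tilde D)w_lj_{l-1}\|_{2p}=O\big(L\,\tau(P)^{1/(2p)}\big).$$

By Hölder's inequality, replacing $D_l$ by $\tilde D$ changes $\hat A_l^p$ in $L^1$ by less than every power of $s$. The same holds for $b_l$ and $\operatorname{Var}D_l$. We make this replacement from now on.

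Given $\xi_0,\dots,\xi_{l-1}$, the variable $\tilde h$ is Gaussian with a fixed variance of order $s^2$ and a mean of size $O(s^2\lambda)$. Any two of these conditional laws are within $O(s\lambda)$ in total variation. So, for every bounded function $u$ of $\tilde D$,

$$\big\|\mathbb E[u\mid\xi_0,\dots,\xi_{l-1}]-\mathbb Eu\big\|=\tilde O(s)\,\|u\|.\tag{21}$$

*Step 2: the last factor is almost unitary.* Write $A=\hat A_{l-1}$, $m_i=\tau(A^i)$, $k=k_l$ and $F=\tilde D-\mathbb E\tilde D$. Let

$$T=(1+\tilde Dw_l)/\sqrt{b_l},\qquad H=T^*T-1,$$

so that $\hat A_l=TAT^*$. The operator $1+\mathbb E[\tilde D]w_l$ is a multiple of a unitary. Expanding around it gives, in operator norm,

$$H=s(Fk+k^*F)+\tilde O(s^{2+\kappa}),\qquad \|H\|=\tilde O(s^{1+\kappa}).\tag{22}$$

By (6), every $v\in\mathcal B_l$ satisfies

$$\tau(vH)=\tau(ve),\qquad e=\frac{(1+a\tilde D)^2-\mathbb E(1+a\tilde D)^2}{b_l},\qquad\|e\|=\tilde O(s^{2+\kappa}).\tag{23}$$

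*Step 3: the diagonal is almost constant.* We claim that $\delta_i=\|\Delta(\hat A_i^p)-m_p(i)\|_1$ is $\tilde O(s^\kappa)$ for $i\le l$. Take $u\in\mathcal D$ with $\|u\|\le1$, and expand

$$\tau(u\hat A_l^p)=\tau\big(uTA((1+H)A)^{p-1}T^*\big)$$

in powers of $H$.

Terms with at least two factors $H$ are $\tilde O(s^{2+2\kappa})$, by Hölder's inequality. In a term with one factor $H$, replacing $T=1+O(s)$ by $1$ costs $\tilde O(s^{2+\kappa})$. What remains of that term is $\tilde O(s^{2+\kappa})$ by (23). By (6), the term without $H$ equals

$$b_l^{-1}\Big(\tau\big(u(1+a\tilde D)^2A^p\big)+s^2\tau(u\tilde D^2)\,m_p\Big).$$

Replacing $\tilde D$ by $1$ here costs $\tilde O(s^{2+\kappa})$. By duality, in $L^1$,

$$\Delta(\hat A_l^p)=\frac{(1+a)^2\Delta(A^p)+s^2m_p}{(1+a)^2+s^2}+\tilde O(s^{2+\kappa}).$$

Subtracting means gives $\delta_l\le(1-s^2/2)\delta_{l-1}+\tilde O(s^{2+\kappa})$. The same estimate holds at each earlier layer, and $\delta_0=0$. This proves the claim.

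*Step 4: expansion of the moment.* By cyclicity of the trace and Hölder's inequality,

$$\tau(\hat A_l^p)=m_p+p\,\tau(HA^p)+\frac p2\sum_{i=1}^{p-1}\tau(HA^iHA^{p-i})+\tilde O(s^{3+3\kappa}).$$

For the linear term, (23), (21) and Step 3 give

$$\tau(HA^p)=\mathbb E\big[e\,(\Delta(A^p)-m_p)\big]=\tilde O(s^{3+2\kappa}).$$

For the quadratic terms, (22) and (6) give

$$\tau(HA^iHA^{p-i})=s^2\Big(m_i\,\tau(F^2A^{p-i})+m_{p-i}\,\tau(F^2A^i)-2\,\tau(FA^i)\,\tau(FA^{p-i})\Big)+\tilde O(s^{3+2\kappa}).$$

By (21), $\tau(F^2A^i)=m_i\,\mathbb EF^2+\tilde O(s^{1+2\kappa})$ and $\tau(FA^i)=\tilde O(s^{1+\kappa})$. Hence

$$\tau(\hat A_l^p)=m_p+p\,s^2\,\mathbb E[F^2]\sum_{i=1}^{p-1}m_im_{p-i}+\tilde O(s^{3+2\kappa}).$$

Lemma 5(i) gives $s^2\mathbb EF^2=(1+o(1))\theta/L$, and the error is $o(1/L)$. This is (15). ∎

### E. Proof of Corollary 1

Condition on the two current activations $\mathbf x,\mathbf x'$. The components of $\mathbf K^l\mathbf x$ and $\mathbf K^l\mathbf x'$ in their span are $o(\sqrt N)$. The remaining components are jointly invariant under rotations of the orthogonal complement. Their Gram matrix is that of $\mathbf x,\mathbf x'$, up to $o(N)$. They can therefore be coupled, within $o(\sqrt N)$, to a fresh Gaussian pair with the same limiting covariance.

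The wide limit thus consists of two copies $X_l,X_l'$ of (3), where $\xi_l$ and $\xi_l'$ have correlation $c_{l-1}=\mathbb E[X_{l-1}X'_{l-1}]/q_{l-1}$.

Multiply the two copies of (18) and take expectations. We have $\mathbb E[\xi_l'\psi(h_l)]=c_{l-1}\mathbb E[\xi_l\psi(h_l)]=0$. Represent both Gaussian sequences as linear images of one standard Gaussian vector. Each of the two maps has orthonormal rows, so gradient norms and $\eta$ are unchanged. Then (20), with $U=X'_{l-1}$, gives $\mathbb E[X'_{l-1}\psi(h_l)]=o(s^6)$.

For tanh, (19) has $\omega(z)=z-z^3/3$, so $\mathbb E[\omega(\xi_l)\omega(\xi_l')]=\frac23c_{l-1}^3$. With $r^2=(1+ad)^2+s^2d^2$ and $q_{l-1}\to1$, we obtain

$$q_lc_l=r^2q_{l-1}c_{l-1}+\tfrac23s^6c_{l-1}^3+o(s^6),\qquad q_l=r^2q_{l-1}+\tfrac23s^6+o(s^6).$$

Since $r\to1$ and $s^6\sim\theta/(2L)$,

$$c_l-c_{l-1}=\frac{\theta}{3L}\big(c_{l-1}^3-c_{l-1}\big)+o(1/L).$$

This is an Euler scheme for $\dot c=\frac\theta3(c^3-c)$ on $[0,1]$. Zero is a fixed point, and along every other solution $c^{-2}-1$ is multiplied by $e^{2\theta/3}$. This gives the stated formula. ∎
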